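# A One-Step Proof of the GBOSE Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile health and recommendation, rewards often contain a drifting baseline that is shared by all actions. For this semi-parametric bandit model, Chowdhury, Ismayilzada, Sayem and Kim (2023) showed that their algorithm GBOSE has regret $O(d\sqrt T\log T)$ with high probability. Their proof relies on a self-normalized inequality for vector-valued martingales. We prove the same theorem, for the same algorithm and parameters, by expanding one square and applying Hoeffding's lemma to its cross term. No Gaussian mixture, covering argument or stopping time is used, and no concentration result is imported. The bound is explicit and holds for any number of arms against an adaptive adversary.

## 1 Introduction

A service that recommends articles sees a response only for the article it shows. That response reflects the article, but also the reader's willingness to engage at that moment. The second effect can change unpredictably, and it has no bearing on which article is best.

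The semi-parametric contextual bandit captures this by adding an arbitrary action-independent confounder to a linear reward. The BOSE algorithm of Krishnamurthy et al. (2018) attains regret $\tilde O(d\sqrt T)$ in this model by solving a convex program in each round. GBOSE (Chowdhury et al., 2023) replaces that program with a fair coin toss between two arms. Their Theorem 8 shows that the regret rate is unchanged.

The difficult part of that theorem is the confidence bound for the estimator. The usual proof separates the error into a bias and a vector martingale, builds a supermartingale for every direction in $\mathbb R^d$, and integrates this family against a Gaussian.

In this work we follow a single number, the squared estimation error. Its change in one round has three parts: a leverage term, a mean-zero cross term, and a negative square. The negative square pays for the fluctuation of the cross term. What remains is the sum of the leverages, which must be bounded anyway to control the regret. The whole proof consists of two short lemmas and the theorem.

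## 2 Preliminaries

In round $t=1,\dots,T$, the learner sees contexts $b_{t,1},\dots,b_{t,N}\in\mathbb R^d$, draws an arm $a_t$, and observes $r_{t,a_t}$, where

$$r_{t,i}=b_{t,i}^\top\mu+v(t)+\varepsilon_{t,i}.$$

The parameter $\mu$ and the confounder $v(t)$ are unknown. With $a_t^*\in\arg\max_i b_{t,i}^\top\mu$, define

$$\operatorname{regret}(t)=(b_{t,a_t^*}-b_{t,a_t})^\top\mu,\qquad R(T)=\sum_{t=1}^T\operatorname{regret}(t).$$

Let $\mathcal F_{t-1}$ be generated by the contexts, arms and rewards of earlier rounds together with the contexts of round $t$. Write $\|x\|_B^2=x^\top Bx$.

**Assumption 1:** The contexts, confounder and noise of round $t$ may depend on the past, but are fixed before the learner draws $a_t$ with fresh randomness. The noise satisfies $|\varepsilon_{t,i}|\le1$, and $\mathbb E[\varepsilon_{t,i}\mid\mathcal F_{t-1}]$ does not depend on $i$.

**Assumption 2:** $\|\mu\|_2\le1$, $\|b_{t,i}\|_2\le1$ and $|v(t)|\le1$ for all $t$ and $i$.

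Assumption 1 covers both forms of noise that appear in Chowdhury et al.: centered noise for each arm, and one noise variable shared by all arms.

We use Hoeffding's (1963) lemma in its simplest form. If $\mathbb EY=0$ and $|Y|\le c$, then

$$\mathbb E e^Y\le\cosh c\le e^{c^2/2}.\tag{1}$$

For the first inequality, bound $e^y$ by its chord over $[-c,c]$. For the second, compare Taylor series using $(2n)!\ge2^nn!$.

## 3 Related Works

Greenewald et al. (2017) introduced bandits with a complex baseline reward and a linear treatment effect, and Kim and Paik (2019) extended their Thompson sampling method. Krishnamurthy et al. (2018) gave the filter and estimator used below, and the argument that the best arm survives the filter. Their concentration bounds build on de la Peña et al. (2009), and Chowdhury et al. (2023) invoke the version for symmetric features. The recent analysis of farthest-pair sampling by Lin et al. (2026) also cites the BOSE confidence bound. Our proof replaces this ingredient.

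Kirschner and Krause (2021) observed that a fair coin turns a confounded reward into an unbiased comparison of two arms. For dueling bandits, Saha and Gopalan (2020) analyzed the rule that plays the farthest pair of plausible arms, and our per-round regret estimate is the one for that rule. These two ideas, combined with the self-normalized theorem of Abbasi-Yadkori et al. (2011), give the shortest route to the GBOSE bound that we know from earlier work. We compare with it in Section 5.

Our technique is closest to the recursive analysis of least squares by Lai and Wei (1982), who obtained almost sure asymptotic bounds. Dani et al. (2008) used the same recursion for bandits, discarding its negative term and applying Freedman's inequality. Their squared radius contains the product $d\log T\log(T/\delta)$, which is too large to justify the GBOSE filter. We keep the negative term.

The way we expand the square, and Lemma 1, appear in the analysis of the online Newton step (Hazan et al., 2007). Offsetting a martingale by a negative square is also familiar from online regression (Abbasi-Yadkori et al., 2012; Rakhlin and Sridharan, 2014; de Vilmarest and Wintenberger, 2020). Chen et al. (2026) study the link between online regression and self-normalization. We claim none of these devices as new. Our contribution is to combine them into a direct proof for the confounded estimator, with no loss in its confidence radius.

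## 4 Proposed Analysis

This section recalls the algorithm and then gives the complete proof.

### 4.1 Algorithm

**Algorithm 1: GBOSE** (Chowdhury et al., 2023). Fix $\lambda\ge1$ and $\gamma>0$. Set $B_0=\lambda I$ and $\hat\mu_0=0$. In round $t$, let $D_t(i,j)=\|b_{t,i}-b_{t,j}\|_{B_{t-1}^{-1}}$ and do the following.

1. **Filter.** Keep the arms
$$\mathcal A_t=\{i:\ (b_{t,j}-b_{t,i})^\top\hat\mu_{t-1}\le\gamma D_t(i,j)\ \text{ for all }j\}.$$
2. **Select.** Choose $k,l\in\mathcal A_t$ maximizing $D_t(k,l)$, with ties broken by a fixed rule. Toss a fair coin to choose $a_t\in\{k,l\}$.
3. **Update.** With $\bar b_t=(b_{t,k}+b_{t,l})/2$ and $X_t=b_{t,a_t}-\bar b_t$, set
$$B_t=B_{t-1}+X_tX_t^\top,\qquad \hat\mu_t=B_t^{-1}\sum_{s\le t}X_s\,r_{s,a_s}.$$

The set $\mathcal A_t$ is nonempty because it contains every maximizer of $b_{t,i}^\top\hat\mu_{t-1}$. The case $k=l$ is allowed.

For a failure probability $\delta\in(0,1)$, the prescribed parameters are

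$$\lambda=4d\log(9T)+8\log\frac{4T}\delta,\qquad \gamma=\sqrt\lambda+\sqrt{27d\log\Big(1+\frac{2T}d\Big)+54\log\frac{4T}\delta}.\tag{2}$$

The GBOSE pseudocode prints $\log(9t)$ before $t$ is defined. We read this as $\log(9T)$, as in BOSE. The explicit bound below holds for every fixed $\lambda\ge1$.

### 4.2 Proof

Define the squared error, the leverage, and a constant $L$ by

$$W_t=\|\hat\mu_t-\mu\|_{B_t}^2,\qquad h_t=\|X_t\|_{B_t^{-1}}^2,\qquad L=d\log\Big(1+\frac T{d\lambda}\Big).$$

We need two facts about the coin. First, $X_t=\pm\frac12(b_{t,k}-b_{t,l})$. Thus $\|X_t\|_2\le1$, and $\mathcal F_{t-1}$ determines $X_t$ up to sign.

Second, the residual $\zeta_t=r_{t,a_t}-X_t^\top\mu=\bar b_t^\top\mu+v(t)+\varepsilon_{t,a_t}$ satisfies $|\zeta_t|\le3$. Averaging over the coin cancels the confounder:

$$\mathbb E[\zeta_tX_t\mid\mathcal F_{t-1}]=\tfrac14(b_{t,k}-b_{t,l})\,\mathbb E[\varepsilon_{t,k}-\varepsilon_{t,l}\mid\mathcal F_{t-1}]=0.\tag{3}$$

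**Lemma 1.** On every sample path, $0\le h_t<1$ and $\sum_{t=1}^Th_t\le L$.

*Proof.* Since $B_{t-1}=B_t-X_tX_t^\top$, we have $\det B_{t-1}=(1-h_t)\det B_t$. Hence $h_t<1$, and

$$\sum_{t=1}^Th_t\le-\sum_{t=1}^T\log(1-h_t)=\log\frac{\det B_T}{\lambda^d}\le L.$$

The last step is the AM–GM inequality for the eigenvalues of $B_T$, whose sum is at most $d\lambda+T$. ∎

**Lemma 2.** For $0\le t\le T$, we have $\mathbb E\,e^{W_t/18}\le e^{(\lambda+9L)/18}$.

*Proof.* For $t\ge1$, let $m_t=X_t^\top(\hat\mu_{t-1}-\mu)$. The update gives

$$B_t(\hat\mu_t-\hat\mu_{t-1})=X_t\,(r_{t,a_t}-X_t^\top\hat\mu_{t-1})=(\zeta_t-m_t)X_t,$$

so $\hat\mu_t-\mu=(\hat\mu_{t-1}-\mu)+(\zeta_t-m_t)B_t^{-1}X_t$. Take the squared $B_t$-norm of both sides:

$$\begin{aligned}W_t&=(W_{t-1}+m_t^2)+2m_t(\zeta_t-m_t)+h_t(\zeta_t-m_t)^2\\&=W_{t-1}+h_t\zeta_t^2+(1-h_t)(2\zeta_tm_t-m_t^2).\end{aligned}\tag{4}$$

Condition on $\mathcal F_{t-1}$. This fixes $h_t$ and $|m_t|$, since neither depends on the sign of $X_t$. By (3), the variable $Y=(1-h_t)\zeta_tm_t/9$ has mean zero, and $|Y|\le(1-h_t)|m_t|/3$. Using $\zeta_t^2\le9$ and then (1),

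$$\mathbb E\big[e^{(W_t-W_{t-1}-9h_t)/18}\,\big|\,\mathcal F_{t-1}\big]\le\exp\Big(\frac{(1-h_t)^2m_t^2-(1-h_t)m_t^2}{18}\Big)\le1.$$

The tower property now gives

$$\mathbb E\exp\Big(\frac{W_t-9\sum_{s\le t}h_s}{18}\Big)\le e^{W_0/18}.$$

Finally, $W_0=\lambda\|\mu\|_2^2\le\lambda$, and $\sum_{s\le t}h_s\le L$ by Lemma 1. ∎

**Theorem 3.** Under Assumptions 1 and 2, run GBOSE with $\lambda\ge1$ and $\gamma^2\ge\lambda+9L+18\log(T/\delta)$. With probability at least $1-\delta$,

$$R(T)\le4\gamma\sqrt{2TL}.$$

In particular, for the parameters (2) and $T\ge2$,

$$R(T)=O\Big(d\sqrt T\log T+\sqrt{dT\log T\,\log(1/\delta)}\Big).$$

*Proof.* By Lemma 2 and Markov's inequality, $\mathbb P(W_{t-1}>\gamma^2)\le\delta/T$ for each $t$. So with probability at least $1-\delta$, we have $W_{t-1}\le\gamma^2$ for all $t\le T$. On this event, Cauchy–Schwarz gives

$$|(b_{t,j}-b_{t,i})^\top(\hat\mu_{t-1}-\mu)|\le\gamma D_t(i,j)\qquad\text{for all }t,i,j.\tag{5}$$

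Since $(b_{t,j}-b_{t,a_t^*})^\top\mu\le0$ for every $j$, inequality (5) shows that $a_t^*\in\mathcal A_t$. Now use (5), the fact that $a_t\in\mathcal A_t$, and the choice of $k,l$, in that order:

$$\begin{aligned}\operatorname{regret}(t)&\le(b_{t,a_t^*}-b_{t,a_t})^\top\hat\mu_{t-1}+\gamma D_t(a_t,a_t^*)\\&\le2\gamma D_t(a_t,a_t^*)\le2\gamma D_t(k,l)=4\gamma\|X_t\|_{B_{t-1}^{-1}}.\end{aligned}$$

From $X_tX_t^\top\preceq I\preceq B_{t-1}$ we get $B_t\preceq2B_{t-1}$, and so $\|X_t\|_{B_{t-1}^{-1}}^2\le2h_t$. By Cauchy–Schwarz and Lemma 1,

$$R(T)\le4\gamma\sum_{t=1}^T\sqrt{2h_t}\le4\gamma\sqrt{2TL}.$$

The parameters (2) satisfy the hypothesis because $L\le d\log(1+2T/d)$. For them, $\gamma^2=O(d\log T+\log(1/\delta))$ and $L=O(d\log T)$, which gives the stated order. ∎

For fixed $\delta$, this is the bound $O(d\sqrt T\log T)$ of Theorem 8 in Chowdhury et al. (2023). Uniformly in $\delta$, it implies the bound $O(d\sqrt T\log(T/\delta))$ stated in their Section 3. Theorem 3 also allows the smaller radius $\sqrt\lambda+\sqrt{9L+18\log(T/\delta)}$ of their Lemma 1, for every $N$.

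## 5 Comparison of Proofs

Table 1 lists the steps of each proof once its cited lemmas are written out. The reduction route is the combination of earlier results described in Section 3.

| Step | Chowdhury et al. (2023) | Reduction route | This paper |
|---|---|---|---|
| Confounder | Inequality for conditionally symmetric martingales | Conversion to dueling feedback | One conditional mean, (3) |
| Estimation error | Bias and vector martingale, bounded separately | Bias and vector martingale, bounded separately | One scalar identity, (4) |
| Exponential processes | One for each direction in $\mathbb R^d$ | One for each direction in $\mathbb R^d$ | One |
| Passing from directions to a norm | Gaussian mixture, exchange of integrals, evaluation of the integral | Gaussian mixture, exchange of integrals, evaluation of the integral | Not needed |
| Regret in one round | Design inequality and conditional variance | Farthest-pair comparison | Farthest-pair comparison |
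| Sum over rounds | Determinant bound | Determinant bound | Determinant bound |

*Table 1: Ingredients of the three proofs.*

Both earlier routes leave the main work to a self-normalized theorem. Here that theorem and the bias estimate are both replaced by identity (4) and one application of (1). The argument uses bounded noise, as the original theorem assumes. The mixture method has the advantage of also handling unbounded sub-Gaussian noise.

Identity (4) holds for any sampling distribution, whereas the reduction relies on the fair coin. The Supplementary Materials use this to prove the confidence bound for general BOSE sampling as well.

## 6 Conclusion

We gave a self-contained proof of the GBOSE regret bound under its original assumptions and parameters. The negative square in the least squares recursion absorbs the fluctuations caused by the noise and the confounder. A single sum of leverages then controls both the estimation error and the regret.

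## Supplementary Materials

This part is not needed for Theorem 3. It recovers the general confidence bound of Krishnamurthy et al. (2018) from identity (4).

**Proposition 4.** Suppose Assumptions 1 and 2 hold. Draw $a_t$ from any $\mathcal F_{t-1}$-measurable distribution $\pi_t$, and update as in Algorithm 1 with $\bar b_t=\sum_i\pi_t(i)b_{t,i}$. For the parameters (2), with probability at least $1-\delta$, we have $W_t\le\gamma^2$ for all $t\le T$.

*Proof.* Put $L'=d\log(1+2T/d)$ and $\ell=\log(4T/\delta)$. From (2), we have $\lambda\ge16$, $\lambda\ge8\ell$ and $27L'+54\ell\le\frac{27}4\lambda$. Therefore

$$\gamma\le3.6\sqrt\lambda,\qquad \gamma^2\ge\lambda+27L'+54\ell+2\sqrt{8\ell\cdot54\ell}\ge\lambda+18L'+72\ell.$$

We still have $|\zeta_t|\le3$. We also have $\mathbb E[\zeta_tX_t\mid\mathcal F_{t-1}]=0$, because $\sum_i\pi_t(i)(b_{t,i}-\bar b_t)=0$. Now $\|X_t\|_2\le2$, so $h_t\le4/\lambda\le1/4$, and the proof of Lemma 1 gives $\sum_th_t\le d\log(1+4T/(d\lambda))\le L'$.

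The first line of (4), with $(\zeta_t-m_t)^2\le18+2m_t^2$, yields

$$W_t-W_{t-1}\le18h_t+2\zeta_tm_t-\tfrac12m_t^2.$$

Let $\tau$ be the first $t\le T$ with $W_t>\gamma^2$, or $T$ if there is none. For $1\le t\le\tau$ we have $W_{t-1}\le\gamma^2$, so $|m_t|\le2\gamma/\sqrt\lambda\le7.2$. The event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$. Hence $Y_t=\mathbf 1\{t\le\tau\}\,\zeta_tm_t/36$ has conditional mean zero and $|Y_t|\le0.6$. It follows that $Z=\prod_{t=1}^T(1+Y_t)$ is positive with mean one.

We use $y-y^2\le\log(1+y)$ for $y\ge-0.6$, a slight extension of an inequality in Cesa-Bianchi et al. (2007). To check it, note that $\log(1+y)-y+y^2$ has derivative $y(1+2y)/(1+y)$. Its minimum is therefore at $-0.6$ or at $0$, and it is nonnegative at both points. Thus, for $t\le\tau$,

$$2\zeta_tm_t-\tfrac12m_t^2\le72(Y_t-Y_t^2)\le72\log(1+Y_t).$$

Summing gives $W_\tau\le\lambda+18L'+72\log Z$. So $W_\tau>\gamma^2$ forces $Z>4T/\delta$, which has probability at most $\delta$ by Markov's inequality. ∎
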